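# The Cost of a Non-Integrable Metric in Event-Triggered Leader-Follower Consensus with Diffusive Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchand, Andrieu, Bertrand and Piet-Lahanier obtained event-triggered leader-follower consensus of uncertain nonlinear agents on every connected undirected graph, from a Riccati inequality with a constant matrix. We study how far their control structure extends to a state-dependent metric that is normalised and invariant along the input directions. Let $q,\rho$ be the Riccati constants, let $\chi$ measure the failure of the integrability condition, and let $\mu,\bar\mu$ be the extreme eigenvalues of the grounded Laplacian. Set
$$q^*=q-\frac{\rho\chi^2}{\chi^2+g},\qquad g=\frac{4\mu\bar\mu}{(\mu+\bar\mu)^2}.$$
Every positive rate below $q^*/2$ is achieved globally and without Zeno behaviour. For metrics that are small localised perturbations of the identity, we prove two converses. First, no $C^1$ coupling of this structure guarantees a rate above $q^*/2$ under continuous or sufficiently accurate communication. Second, if $\chi^2(\rho-q)>q$, there is an uncertain system on which every continuous coupling fails, whatever the gain, the graph and the communication instants.

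## I. Introduction

A distributed control law for a Multi-Agent System (MAS) is most useful when it can be designed from the model of one agent and then deployed on any network. For linear agents this is possible: a Riccati inequality provides the coupling, and only a scalar gain depends on the graph.

Such laws can also be run with intermittent communication. Each agent then broadcasts when a Communication Triggering Condition (CTC) is met [1], [2], and its neighbours predict its state in between [3].

Marchand, Andrieu, Bertrand and Piet-Lahanier [4] carried this approach over to nonlinear agents with an unknown parameter. Their control law applies the Laplacian to a function $\alpha$ of the predicted states. It allows any $\alpha$, but their theorems assume a Riccati inequality with a *constant* matrix $P$ and take $\alpha$ linear. As they point out, this assumption depends on the coordinates.

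The natural relaxation is a state-dependent metric $P(x)$. Under boundedness assumptions, a weak form of the resulting inequality is necessary for exponential synchronisation [5]. For continuous communication, global sufficient conditions are given in [6], [7] for networks with a leader, and in [8] for networks without one. These conditions require the input fields to preserve the metric (the Killing property) and $B^\top P(x)$ to be a Jacobian (integrability). Regional results under relaxed conditions are also given in [7]. For trajectory tracking, integrability can be avoided by integrating along geodesics [9], but that feedback does not have the structure used in [4]. To our knowledge, it has not been determined how much non-integrability this structure tolerates.

In this paper we keep the Killing property, normalise $B^\top PB$ to the identity, and drop integrability. We measure its failure by a number $\chi$ and prove three results.

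- Global event-triggered consensus is achievable at every positive rate below $q^*/2$ (Theorem 1).
- For small localised perturbations of the identity metric, this rate is optimal in the worst case over the uncertain dynamics. This holds among all $C^1$ functions $\alpha$ and all gains, when communication is continuous or sufficiently accurate (Theorem 2).
- For the same metrics, beyond an explicit value of $\chi$, there is an uncertain system for which no continuous $\alpha$ and no CTC ensure consensus (Theorem 3).

For these metrics and $\rho>q$, an arbitrarily small $\chi>0$ therefore limits the length of a chain on which consensus can be guaranteed with continuous communication.

Two ideas from other areas are related. For a *given* coupling, synchronisation is known to be limited by the Laplacian eigenratio when the range of stabilising gains is bounded [10]. Here the limit holds for *every* choice of $\alpha$. In gain scheduling, prescribed linearisations need not come from a single nonlinear controller [11]. Our converses quantify an obstruction of this kind.

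Section II describes the setting and Section III states the results. Section IV gives an example. The proofs are in the Appendix.

**Notations.** The Euclidean norm and the induced matrix norm are written $|\cdot|$, and $\mathrm{He}\{A\}=A+A^\top$. For a smooth matrix function $P$, its derivative in the direction $v$ is $\mathfrak d_vP$. For a vector field $f$,
$$L_fP=\mathfrak d_fP+\mathrm{He}\Big\{P\frac{\partial f}{\partial x}\Big\}.$$
Smooth means $C^\infty$.

## II. Problem Statement

### A. System description

We use the model of [4]. The leader and the followers obey
$$\dot x_1=f(x_1,\theta),\qquad \dot x_i=f(x_i,\theta)+Bu_i,\quad i=2,\dots,N.\tag{1}$$
Here $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $f$ is $C^1$, and $\theta\in\Omega\subset\mathbb R^p$ is constant and unknown. The weighted communication graph has Laplacian $L=(l_{ij})$. Deleting the first row and column of $L$ gives the grounded Laplacian $L_{22}$. The disagreement is
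$$r=\mathrm{col}(x_2-x_1,\dots,x_N-x_1).$$

### B. Communications

Agent $j$ broadcasts its state at instants $0=t_j^0\le t_j^1\le\cdots$. The agent and its neighbours all compute the estimate
$$\dot{\hat x}_j=f(\hat x_j,\hat\theta)\ \text{ on }[t_j^\ell,t_j^{\ell+1}),\qquad \hat x_j(t_j^\ell)=x_j(t_j^\ell),\tag{2}$$
where $\hat\theta\in\Omega$ is a common nominal value. A solution is considered up to the first time at which it escapes to infinity or the communication instants accumulate (Zeno behaviour). *Continuous communication* means that $\hat x_j=x_j$ at all times.

### C. Structure of the distributed control law

As in [4], the inputs of the followers are
$$u_i=-\kappa w_i,\qquad w_i=\sum_{j=1}^N l_{ij}\,\alpha(\hat x_j),\tag{3}$$
with $\kappa\in\mathbb R$ and $\alpha:\mathbb R^n\to\mathbb R^m$. The pair $(\alpha,\kappa)$ may depend on $f$, $\Omega$ and the graph. It has to work for all $(\theta,\hat\theta)\in\Omega^2$.

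We define $w_1$ by the same formula. The errors due to intermittent communication are
$$e_i=\alpha(x_i)-\alpha(\hat x_i),\qquad e=\mathrm{col}(e_1,\dots,e_N).$$

## III. Consensus with a Non-Integrable Metric

### A. Assumptions

#### 1) Graph connectivity

**Assumption 1.** The graph is undirected and connected.

Then $L_{22}$ is positive definite. With $\mu$ and $\bar\mu$ its smallest and largest eigenvalues, set
$$\tau=\frac{\bar\mu-\mu}{\bar\mu+\mu},\qquad g=1-\tau^2=\frac{4\mu\bar\mu}{(\mu+\bar\mu)^2}\in(0,1].$$

#### 2) Individual dynamics

**Assumption 2.** There are a smooth symmetric matrix function $P$ and positive numbers $p_1,p_2,\rho,q$ such that, for all $x\in\mathbb R^n$, $s\in\mathbb R^m$ and $\theta\in\Omega$,
$$p_1I\le P(x)\le p_2I,\qquad P(x+Bs)=P(x),\qquad B^\top P(x)B=I,\tag{4}$$
$$L_{f(\cdot,\theta)}P-\rho\,PBB^\top P\le-qP.\tag{5}$$

If $B$ has full column rank, the constant-matrix assumption of [4] reduces to this one after a linear change of input and an adjustment of $\rho$. The same normalisation is possible for Killing and integrable metrics, since these two properties force $B^\top PB$ to be constant.

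The next assumption is the one used in [4] to exclude Zeno behaviour. Our counterexamples satisfy it.

**Assumption 3.** There are $k,\Delta>0$ such that each $f(\cdot,\theta)$ is $k$-Lipschitz and $|f(x,\theta)-f(x,\hat\theta)|\le\Delta$ for all $x\in\mathbb R^n$ and $\theta,\hat\theta\in\Omega$.

#### 3) The integrability defect

By (4), $BB^\top P(x)$ is the $P(x)$-orthogonal projection onto the range of $B$. Define
$$|v|_x^2=v^\top P(x)v,\qquad [v]_x^2=|v|_x^2-|B^\top P(x)v|^2 .$$
Thus $[v]_x$ is the length of the component of $v$ orthogonal to the input directions.

**Definition 1.** The *defect* $\chi$ of $P$ is the infimum of the numbers $c>0$ for which there is a smooth $\alpha:\mathbb R^n\to\mathbb R^m$ with
$$\Big|\frac{\partial\alpha}{\partial x}(x)v-B^\top P(x)v\Big|\le c\,[v]_x\qquad\text{for all }x,v.\tag{6}$$

The choice $\alpha(x)=B^\top P(0)x$ shows that $\chi$ is finite. Integrating (6) along closed curves shows that $\chi=0$ if and only if $B^\top P$ is a Jacobian. For $m=1$, Definition 1 has the same form as the inf-sup formula for Mañé's critical value [12], although we do not use that theory.

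The results are stated in terms of
$$q^*=q-\frac{\rho\,\chi^2}{\chi^2+g}.\tag{7}$$
Note that $q^*>0$ if and only if $\chi^2(\rho-q)<qg$.

### B. Event-triggered consensus at every rate below $q^*/2$

We combine a relative threshold, as in [1], with a time-dependent one, as in [2]:
$$t_i^{\ell+1}=\inf\big\{t>t_i^\ell:\ |e_i(t)|>\sigma|w_i(t)|+\xi\exp(-\nu t)\big\}.\tag{8}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\lambda<q^*/2$. There are a smooth globally Lipschitz $\alpha$ and positive numbers $\kappa,\sigma,k_1,k_2$ with the following property. For all $\theta,\hat\theta\in\Omega$, $\xi\ge0$ and $\nu\in[0,\lambda]$, every solution of (1)–(3), (8) satisfies*
$$|r(t)|\le k_1\exp(-\lambda t)|r(0)|+k_2\,\xi\exp(-\nu t)\tag{9}$$
*on its domain. Under continuous communication, (9) holds with $\xi=0$.*

*If $\xi>0$, solutions are defined for all $t\ge0$ and there is no Zeno behaviour. If in addition $\nu=0$ and Assumption 3 holds, the inter-event times of each solution have a positive lower bound.*

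*Proof.* See Appendix A.

**Remark 1.** The cases $\xi=0$ and $\xi>0=\nu$ correspond to the two theorems of [4]. When $\xi$ and $\nu$ are both positive, consensus is exponential and Zeno-free. The design is explicit: for $c$ slightly larger than $\chi$, take $\alpha$ from (6) and
$$\kappa=\frac{\rho g}{c^2+g}\cdot\frac{\mu+\bar\mu}{2\mu\bar\mu}.$$

### C. Optimality of the rate

The converse results concern metrics that differ from the identity only on a cylinder and vary slowly there.

**Assumption 4.** $B=\mathrm{col}(0,I_m)$, and we write $x=(z,y)$ with $y\in\mathbb R^m$. There is $R>0$ such that $P(x)=I$ for $|z|\ge R$, and
$$\mathfrak d_vP(x)\ge-\frac{|v|}{2R}P(x)\qquad\text{for all }x,v.$$

Section IV shows that every $\chi\in(0,1/6]$ occurs in this class, already for $n=3$ and $m=1$.

**Theorem 2.** *Let $P$ satisfy (4) and Assumption 4, with $\chi>0$, and let $\rho,q,\varepsilon>0$. There are a compact set $\Omega$ and a smooth $f$, satisfying (5) and Assumption 3, with the following property.*

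*For every graph satisfying Assumption 1, every $C^1$ function $\alpha$ and every $\kappa\in\mathbb R$, there are $\theta\in\Omega$, an equilibrium $x_0$ of $f(\cdot,\theta)$, a vector $r_0\ne0$ and numbers $k_3,\delta_0,\sigma_0>0$ such that the following holds. If $x_1(0)=x_0$ and $r(0)$ is a multiple of $r_0$, then, for any $\hat\theta$ and any communication instants,*
$$|r(t)|\ge k_3\exp\Big(-\frac{q^*+\varepsilon}{2}\,t\Big)|r(0)|\tag{10}$$
*on every interval $[0,T]$ on which the solution is defined and satisfies $|r|\le\delta_0$ and $|e|\le\sigma_0|r|$.*

*Proof.* See Appendix C.

The condition $|e|\le\sigma_0|r|$ is what we mean by sufficiently accurate communication. It holds under continuous communication. By (13) below, it also holds near $x_0$ under the CTC (8) with $\xi=0$ and $\sigma$ small.

When $q^*>0$, Theorems 1 and 2 therefore identify $q^*/2$ as the supremum of the rates that (5) guarantees in this regime. When $q^*<0$, taking $\varepsilon<-q^*$ gives a system on which every $C^1$ design is exponentially unstable for some $\theta$.

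**Corollary 1.** *Let $P$ satisfy (4) and Assumption 4, and let $\rho>q>0$. The following are equivalent.*

1. *For every family $f(\cdot,\theta)$ satisfying (5) and every connected undirected graph, some law (3) with $\alpha\in C^1$ makes $r=0$ locally exponentially stable for all $\theta\in\Omega$ under continuous communication.*
2. *$B^\top P$ is a Jacobian.*

*Proof.* If $\chi=0$, then $q^*=q$ and Theorem 1 applies. If $\chi>0$, then $q^*\to q-\rho<0$ as $g\to0$. Long paths have arbitrarily small $g$ (Section IV), so Theorem 2 contradicts the first statement. ∎

**Remark 2.** The loss comes from the structure (3). Consider instead $u_i=-\kappa B^\top P(x_i)\sum_jl_{ij}x_j$ with $\kappa\ge\rho/(2\mu)$. At an equilibrium $x_0$ of the leader, the linearised network has the Lyapunov function $W=r^\top(I\otimes P(x_0))r$, with $\dot W\le-qW$. So the equilibria in Theorem 2 can be stabilised locally on every connected undirected graph, by a law that does not pass the neighbours' states through a fixed function with $m$ components.

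### D. An obstruction for all triggering conditions

Theorem 2 does not cover CTCs that allow large errors. For a larger defect, these fail as well.

**Theorem 3.** *Let $P$ satisfy (4) and Assumption 4, and let $\rho,q>0$ satisfy $\chi^2(\rho-q)>q$. There are a compact set $\Omega$ and a smooth $f$, satisfying (5) and Assumption 3, with the following property.*

*For every continuous $\alpha$ and every $\delta>0$, there are $\theta\in\Omega$ and points $x,x'$ with $0<|x-x'|\le\delta$ such that*
$$x_1(t)\equiv x,\qquad x_2(t)\equiv\dots\equiv x_N(t)\equiv x'$$
*solves (1)–(3) with $\hat\theta=\theta$, for every graph, every gain and all communication instants.*

*Proof.* See Appendix D.

The threshold is sharp. For a single follower $g=1$, and Theorem 1 gives consensus as soon as $\chi^2(\rho-q)<q$.

## IV. Example

Take $n=3$, $m=1$ and $R=1$. Let $b$ be a smooth function supported in $(0,1)$, with $0\le b\le1$, $b(1/2)=1$ and $|b'|\le3$. For $0<\chi_0\le1/6$ and $v=(\zeta,v_y)\in\mathbb R^2\times\mathbb R$, define
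$$v^\top P(x)v=|\zeta|^2+\big(v_y+a(z)\zeta\big)^2,\qquad a(z)=\chi_0\,\frac{b(|z|)}{|z|}\,(-z_2,\ z_1).$$
This metric satisfies (4). The function $a$ is $3\chi_0$-Lipschitz, so $|v^\top\mathfrak d_hP\,v|\le3\chi_0|h|\,|v|_x^2$. Hence Assumption 4 holds.

The defect equals $\chi_0$. Indeed, $\alpha=y$ gives $\chi\le\chi_0$. Conversely, travel counterclockwise at unit speed around the circle $|z|=1/2$, $y=0$. Then $B^\top P\dot x=\chi_0$ and $[\dot x]_x=1$. The derivative of any $\alpha$ along the circle vanishes somewhere, so (6) forces $c\ge\chi_0$.

Consider a path with unit weights and the leader at one end. The eigenvalues of $L_{22}$ are
$$2-2\cos\frac{(2j-1)\pi}{2N-1},\qquad j=1,\dots,N-1,$$
so $g\sim\pi^2/(4N^2)$. For fixed $\rho>q$ and $\chi\to0$, the largest $N$ with $q^*>0$ is therefore asymptotic to
$$\frac{\pi}{2\chi}\sqrt{\frac{q}{\rho-q}}.$$

Table I gives the values for $\chi=0.1$, $q=1$ and $\rho=5$.

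| $N$ | 2 | 3 | 5 | 8 | 9 |
|---|---|---|---|---|---|
| $g$ | 1 | 0.444 | 0.128 | 0.045 | 0.035 |
| $q^*$ | 0.95 | 0.89 | 0.64 | 0.09 | −0.12 |

*Table I. Formula (7) on a path.*

With these data, every system satisfying (5) can be brought to consensus on a path of eight agents. On a path of nine, there is such a system for which every $C^1$ law (3) is unstable for some $\theta$, even with continuous communication.

## V. Conclusion

The control structure of [4] extends to metrics satisfying (4) without integrability, at every positive rate below $q^*/2$. Under Assumption 4, this rate cannot be improved with continuous or sufficiently accurate communication. If moreover $\chi^2(\rho-q)>q$, no CTC can guarantee consensus.

Two questions are not settled here. Our counterexamples use the unknown parameter in an essential way, so they say nothing about a single known vector field. Also, when $qg<\chi^2(\rho-q)<q$, we do not exclude that a CTC with large errors succeeds where continuous communication fails.

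## References

[1] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, 52(9), 2007.

[2] G. S. Seyboth, D. V. Dimarogonas and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, 49(1), 2013.

[3] E. Garcia, Y. Cao and D. W. Casbeer, "Decentralized event-triggered consensus with general linear dynamics," *Automatica*, 50(10), 2014.

[4] M. Marchand, V. Andrieu, S. Bertrand and H. Piet-Lahanier, "Distributed event-triggered leader-follower consensus of nonlinear multi-agent systems," arXiv:2209.06684, 2022.

[5] V. Andrieu, B. Jayawardhana and S. Tarbouriech, "Some results on exponential synchronization of nonlinear systems," *IEEE Trans. Autom. Control*, 63(4), 2018. Long version: arXiv:1605.09679.

[6] M. Giaccagli, V. Andrieu, D. Astolfi and G. Casadei, "Sufficient metric conditions for synchronization of leader-connected homogeneous nonlinear multi-agent systems," *IFAC-PapersOnLine*, 54(14), 2021.

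[7] M. Giaccagli, S. Zoboli, D. Astolfi, V. Andrieu and G. Casadei, "Synchronization in networks of nonlinear systems: Contraction analysis via Riemannian metrics and deep-learning for feedback estimation," *IEEE Trans. Autom. Control*, 2024.

[8] V. Andrieu, D. Astolfi and A. Cellier-Devaux, "Edges' Riemannian energy analysis for synchronization of multi-agent nonlinear systems over undirected weighted graphs," arXiv:2410.23700, 2024.

[9] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, 62(6), 2017.

[10] M. Barahona and L. M. Pecora, "Synchronization in small-world systems," *Phys. Rev. Lett.*, 89, 054101, 2002.

[11] W. J. Rugh and J. S. Shamma, "Research on gain scheduling," *Automatica*, 36(10), 2000.

[12] G. Contreras, R. Iturriaga, G. P. Paternain and M. Paternain, "Lagrangian graphs, minimizing measures and Mañé's critical values," *Geom. Funct. Anal.*, 8, 1998.

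[13] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

## VI. Appendix

For $c>0$ we use throughout the positive numbers
$$d=\frac{\rho c^2}{c^2+g},\qquad \beta=\rho-d,\qquad\text{which satisfy}\quad dg=\beta c^2.\tag{11}$$

### A. Proof of Theorem 1

Choose $c>\chi$ such that $\lambda_0:=(q-d)/2>\lambda$, and choose $\alpha$ satisfying (6). Then $\alpha$ is Lipschitz with constant $k_\alpha=(1+c)\sqrt{p_2}$. Set
$$\kappa=\beta\,\frac{\mu+\bar\mu}{2\mu\bar\mu},\qquad G=\kappa L_{22}\otimes I_m.$$
Every eigenvalue $\gamma$ of $G$ satisfies $|1-\beta/\gamma|\le\tau$, that is, $2\beta/\gamma-\beta^2/\gamma^2\ge g$. Multiplying by $\gamma^2/\beta$ and using (11) gives
$$\beta I-2G+\frac{c^2}{d}G^2\le0.\tag{12}$$

*Step 1: free trajectories.* Along $\dot x=f(x,\theta)$, inequality (5) gives
$$\frac{d}{dt}|f|_x^2=f^\top(L_fP)f\le\rho|f|_x^2.$$
The speed thus grows at most exponentially. Hence the leader's trajectory exists for all $t\ge0$. Moreover, free trajectories starting in a bounded set stay bounded over bounded times. The same holds with $\hat\theta$.

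*Step 2: the communication error.* Let $w=\mathrm{col}(w_1,\dots,w_N)$. Between communication instants, (8) gives $|e|\le\sigma|w|+\sqrt N\xi\exp(-\nu t)$. The rows of $L$ sum to zero, so $|w|\le|L|(k_\alpha|r|+|e|)$. If $\sigma|L|\le1/2$, it follows that
$$|e|\le2\sigma|L|k_\alpha|r|+2\sqrt N\,\xi\exp(-\nu t).\tag{13}$$

*Step 3: contraction.* We use a path argument, as is standard in contraction analysis [6]–[9]. Fix a solution on $[0,T]$, and let
$$\delta_i(t)=\kappa\sum_{j=1}^Nl_{ij}e_j(t),\qquad\delta=\mathrm{col}(\delta_2,\dots,\delta_N).$$
For $s\in[0,1]$, put $X_1(t,s)=x_1(t)$. For $i\ge2$, let $X_i(t,s)$ solve
$$\dot X_i=f(X_i,\theta)-\kappa B\sum_{j=1}^Nl_{ij}\alpha(X_j)+sB\delta_i(t),\qquad X_i(0,s)=(1-s)x_1(0)+s\,x_i(0).$$
Then $X_i(t,0)=x_1(t)$ and $X_i(t,1)=x_i(t)$.

Wherever $X$ is defined, set for $i\ge2$
$$v_i=\frac{\partial X_i}{\partial s},\qquad\eta_i=B^\top P(X_i)v_i,\qquad b_i=\frac{\partial\alpha}{\partial x}(X_i)v_i-\eta_i .$$
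Stack these vectors into $\eta$ and $b$, and let $W=\sum_{i\ge2}|v_i|_{X_i}^2$. By (6),
$$|\eta|^2+|b|^2/c^2\le W.$$
Since $P$ is invariant along the range of $B$, the time derivative of $P(X_i)$ is $\mathfrak d_fP(X_i)$. Therefore (5) yields
$$\dot W\le-qW+\rho|\eta|^2-2\eta^\top G(\eta+b)+2\eta^\top\delta.$$
Now use $-2\eta^\top Gb\le\frac{c^2}{d}|G\eta|^2+\frac{d}{c^2}|b|^2$, together with $\rho=\beta+d$ and (12). This gives
$$\dot W\le-qW+d\Big(|\eta|^2+\frac{|b|^2}{c^2}\Big)+2\eta^\top\delta\le-2\lambda_0W+2\sqrt W\,|\delta|.$$
Consequently,
$$\sqrt{W(t,s)}\le\sqrt{p_2}\exp(-\lambda_0t)|r(0)|+\int_0^t\exp(-\lambda_0(t-t'))|\delta(t')|\,dt'.\tag{14}$$

Consider the set of $s_0\in[0,1]$ such that $X(\cdot,s)$ exists on $[0,T]$ for all $s\le s_0$. It contains $0$ and is open in $[0,1]$. By (14), $\partial X/\partial s$ is uniformly bounded on it, so the corresponding trajectories stay in a fixed compact set. By continuous dependence the set is also closed, and hence equals $[0,1]$.

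*Step 4: the estimate.* We have $|r(t)|\le p_1^{-1/2}\int_0^1\sqrt{W(t,s)}\,ds$ and $|\delta|\le\kappa|L||e|$. With $k_1=\sqrt{p_2/p_1}$, (13) and (14) give
$$|r(t)|\le k_1\exp(-\lambda_0t)|r(0)|+\int_0^t\exp(-\lambda_0(t-t'))\big(C_1\sigma|r(t')|+C_2\xi\exp(-\nu t')\big)dt'.$$
The constants $C_1,C_2$ depend only on $\kappa$, $k_\alpha$, $p_1$ and the graph.

Choose $\sigma\le1/(2|L|)$ so small that $\lambda_1:=\lambda_0-C_1\sigma>\lambda$. Grönwall's lemma then gives (9), with $k_2=C_2/(\lambda_1-\lambda)$. Continuous communication is the case $e=0$.

*Step 5: inter-event times.* Let $\xi>0$, and suppose that a maximal solution has a bounded domain $[0,T)$. The states are bounded by Step 1 and (9). The estimates are then bounded by Step 1, and so are the inputs.

Hence $|e_i(t)|\le C(t-t_i^\ell)$ on $[t_i^\ell,t_i^{\ell+1})$ for some constant $C>0$. Each inter-event time is thus at least $\xi\exp(-\nu T)/C$. There are finitely many events, and the solution extends beyond $T$. This is a contradiction.

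If also $\nu=0$, then (9) and (13) give $\bar u:=\sup_{i,t}|Bu_i(t)|<\infty$. Under Assumption 3,
$$|x_i(t)-\hat x_i(t)|\le\frac{\Delta+\bar u}{k}\big(\exp(k(t-t_i^\ell))-1\big).$$
Every inter-event time is therefore at least
$$\frac1k\log\Big(1+\frac{k\xi}{k_\alpha(\Delta+\bar u)}\Big).\qquad∎$$

### B. Three lemmas

In this subsection $P$ satisfies (4) and Assumption 4. The first lemma shows that every continuous $\alpha$ takes equal values at two nearby points whose difference has a large component along the inputs.

**Lemma 1.** *Let $0<c<\chi$. There is a compact set $\mathcal K\subset\{|z|\le R\}$ such that, for every continuous $\alpha:\mathbb R^n\to\mathbb R^m$ and every $\delta>0$, there are $x,x'\in\mathcal K$ with*
$$0<|x'-x|\le\delta,\qquad\alpha(x)=\alpha(x'),\qquad|B^\top P(x)(x'-x)|\ge c\,[x'-x]_x .$$

*Proof.* By (4), for $v=(\zeta,v_y)$ we can write
$$B^\top P(x)v=v_y+a(z)\zeta,\qquad[v]_x=|M(z)\zeta|,$$
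with $a$ and $M$ smooth and $M$ positive definite. For $|z|\ge R$ we have $a=0$ and $M=I$. Set
$$\Lambda=\max_z\big(|a(z)|+c|M(z)|\big),\qquad\mathcal K=\{|z|\le R,\ |y|\le\Lambda R+1\}.$$

Suppose that the conclusion fails for some $\alpha$ and $\delta$. We may assume $\delta\le1$. Then any two points $(z,y),(z',y')$ of $\mathcal K$, at distance at most $\delta$ and with the same value of $\alpha$, satisfy
$$|y'-y+a(z)(z'-z)|\le c|M(z)(z'-z)|,\quad\text{and hence}\quad|y'-y|\le\Lambda|z'-z|.\tag{15}$$
Let $Z=\{x\in\mathcal K:\alpha(x)=\alpha(0)\}$ and $h=\delta/(3\Lambda+2)$. We show that $Z$ contains a graph whose existence contradicts $c<\chi$.

*Local continuation.* Let $(z_0,y_0)\in Z$ with $|y_0|\le\Lambda R$, and let $|z|\le R$ with $|z-z_0|\le h$. We claim that $(z,y)\in Z$ for some $y$ with $|y-y_0|\le\Lambda|z-z_0|$.

Let $U$ be the closed ball of centre $y_0$ and radius $\delta/2$. By (15), $\alpha(z_0,\cdot)$ is injective on $U$. An injective continuous map from a closed ball of $\mathbb R^m$ to $\mathbb R^m$ has odd Brouwer degree at the image of the centre. This is the consequence of Borsuk's theorem used to prove invariance of domain [13, §4].

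Let $z''$ lie on the segment $[z_0,z]$, and let $y\in U$ solve $\alpha(z'',y)=\alpha(0)$. The point $(z'',y)$ is within $h+\delta/2\le\delta$ of $(z_0,y_0)$. So (15) gives
$$|y-y_0|\le\Lambda|z''-z_0|<\delta/2.$$
No solution lies on $\partial U$, and the degree is constant along the segment. Since it is nonzero, the claim follows.

*Global continuation.* Suppose that $\psi$ is $\Lambda$-Lipschitz on the ball $|z|\le s$, where $s<R$, with $\psi(0)=0$ and graph in $Z$. This holds trivially for $s=0$. Let $\pi$ be the nearest-point projection onto this ball.

For $|z|\le\min(s+h,R)$, define $\psi(z)$ by applying the claim at $(\pi z,\psi(\pi z))$. This extends $\psi$. If $|z-z'|\le h$, then $|\psi(z)-\psi(z')|\le3\Lambda h$. The corresponding points of the graph are then within $(3\Lambda+1)h\le\delta$ of each other, and (15) applies to them. The extension is therefore locally $\Lambda$-Lipschitz, and hence $\Lambda$-Lipschitz by convexity of its domain.

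After finitely many steps, $\psi$ is defined on $|z|\le R$, and (15) holds for nearby points of its graph.

*Contradiction.* Extend $\psi$ to $\mathbb R^{n-m}$ by composing it with the projection onto $|z|\le R$. The extension is Lipschitz, and for almost every $z$,
$$\Big|\Big(\frac{\partial\psi}{\partial z}(z)+a(z)\Big)\zeta\Big|\le c|M(z)\zeta|\qquad\text{for all }\zeta.\tag{16}$$
For $|z|<R$ this follows from (15). For $|z|>R$ it follows from (15) on the sphere $|z|=R$, because $a=0$ and $M=I$ for $|z|\ge R$ and the projection is nonexpansive.

The functions $a$ and $M$ are uniformly continuous, and $M^{-1}$ is bounded. Mollifying $\psi$ therefore gives a smooth $\tilde\psi$ that satisfies (16) everywhere, with $c$ replaced by some $c'<\chi$. The function $y-\tilde\psi(z)$ then satisfies (6) with $c'$, which contradicts Definition 1. ∎

The other two lemmas construct the dynamics. Fix $\bar q>q$ and let
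$$Q(x)=\rho P(x)BB^\top P(x)-\bar qP(x).$$

**Lemma 2.** *There is a constant $C$ with the following property. If $v\ne0$ and $2v^\top P(x)\bar v\le v^\top Q(x)v$, then some matrix $A$ satisfies*
$$Av=\bar v,\qquad\mathrm{He}\{P(x)A\}\le Q(x),\qquad|A|\le C\big(1+|\bar v|/|v|\big).$$

*Proof.* Rescale $v$ and $\bar v$ so that $|v|=1$, and put $h=P\bar v-\frac12Qv$. Then $h^\top v\le0$. Define $A$ by
$$PA=\tfrac12Q+hv^\top-vh^\top+(h^\top v)vv^\top .$$
Then $PAv=P\bar v$ and $\mathrm{He}\{PA\}=Q+2(h^\top v)vv^\top\le Q$. The bound on $|A|$ holds because $P$, $P^{-1}$ and $Q$ are bounded. ∎

**Lemma 3.** *Let $\mathcal K\subset\{|z|\le R\}$ be compact, let $k_0>0$, and define the compact set*
$$\Omega=\big\{(x_0,A):\ x_0\in\mathcal K,\ |A|\le k_0,\ \mathrm{He}\{P(x_0)A\}\le Q(x_0)\big\}\subset\mathbb R^{n+n^2}.$$
*There are $\delta_1>0$ and a smooth $f$, satisfying (5) and Assumption 3, such that for all $\theta=(x_0,A)\in\Omega$,*
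$$f(x,\theta)=A(x-x_0)\qquad\text{whenever }|x-x_0|\le\delta_1 .$$

*Proof.* Let $S$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$, with $0\le S'\le1$. For $\epsilon\in(0,1)$, set
$$\varphi(h)=S\big(\epsilon\log(\epsilon/|h|)\big),\qquad\varphi(0)=1.$$
This function is smooth, equals $1$ on a ball of some radius $\delta_1>0$, vanishes for $|h|\ge\epsilon$, and satisfies $|h||\nabla\varphi(h)|\le\epsilon$. With $h=x-x_0$, define
$$f=\varphi(h)f_1+(1-\varphi(h))f_0,\qquad f_1=Ah,\qquad f_0=-\bar qh.$$

For $|z|\ge R$ we have $\mathfrak d_hP=0$. For $|z|<R$, $\mathfrak d_hP$ depends on $h$ only through its $z$-component, whose norm is at most $2R$. Assumption 4 then gives $\mathfrak d_hP\ge-P$. In both cases,
$$L_{f_0}P=-\bar q\,(2P+\mathfrak d_hP)\le-\bar qP\le Q.$$

For $|h|\le\epsilon$, smoothness of $P$ and the definition of $\Omega$ give $L_{f_1}P\le Q+C'\epsilon I$. Therefore, at every point,
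$$L_fP=\varphi L_{f_1}P+(1-\varphi)L_{f_0}P+\mathrm{He}\{P(A+\bar qI)h\nabla\varphi^\top\}\le Q+C''\epsilon I.$$
The constants $C',C''$ do not depend on $x$, $\theta$ or $\epsilon$. Choosing $C''\epsilon\le(\bar q-q)p_1$ gives (5).

Finally, $\partial f/\partial x$ and $f(x,\theta)+\bar qx$ are bounded on $\mathbb R^n\times\Omega$. This gives Assumption 3. ∎

### C. Proof of Theorem 2

Choose $c\in(0,\chi)$ with $\rho(1-c^2/\chi^2)<\varepsilon/2$, and let $\bar q=q+\varepsilon/2$. Take $\mathcal K$ from Lemma 1. The system is that of Lemma 3, for a constant $k_0$ determined in Step 3. This constant will not depend on the graph, $\alpha$ or $\kappa$.

Fix a graph, $\alpha$ and $\kappa$. Define $d,\beta$ by (11), and let $\lambda_0=(\bar q-d)/2$. Since
$$d\ge\frac{c^2}{\chi^2}\cdot\frac{\rho\chi^2}{\chi^2+g}>\frac{\rho\chi^2}{\chi^2+g}-\frac\varepsilon2,$$
we have $\lambda_0<(q^*+\varepsilon)/2$.

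*Step 1: a direction in the kernel of the coupling.* Apply Lemma 1 along a sequence $\delta\to0$. Pass to a subsequence on which the points $x$ and the directions $(x'-x)/|x'-x|$ converge. As $\alpha$ is $C^1$, the limits $x_0\in\mathcal K$ and $v_0\ne0$ satisfy
$$Jv_0=0,\qquad|B^\top Pv_0|\ge c\,[v_0],\qquad\text{where }J=\kappa\frac{\partial\alpha}{\partial x}(x_0).$$
Here and in Steps 2 and 3, $P$, $Q$ and $[\cdot]$ are evaluated at $x_0$.

Since $v_0\neq0$, the inequality forces $B^\top Pv_0\ne0$. Rescale $v_0$ so that
$$B^\top Pv_0=c\,\omega,\qquad|\omega|=1,\qquad[v_0]\le1.$$

*Step 2: the gain cannot suit both ends of the spectrum.* We claim that there are $s\in\{\mu,\bar\mu\}$ and $v\ne0$ such that $u=sJv$ and $\eta=B^\top Pv$ satisfy
$$2\eta^\top u\le\rho|\eta|^2-d|v|_{x_0}^2,\qquad|u|\le C_3|v|,\tag{17}$$
where $C_3$ depends only on $\rho$, $c$ and $p_2$.

If $JB$ is singular, take $v\ne0$ in the range of $B$ with $Jv=0$. Then $u=0$ and $|\eta|=|v|_{x_0}$, so (17) holds because $d<\rho$.

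Otherwise, let $E=\beta(JB)^{-1}$. By the triangle inequality,
$$|E^\top\omega-\mu\omega|+|E^\top\omega-\bar\mu\omega|\ge\bar\mu-\mu=\tau\mu+\tau\bar\mu.$$
So for some $s\in\{\mu,\bar\mu\}$, the matrix $D=E/s-I$ satisfies $|D^\top\omega|\ge\tau$. Choose a unit vector $\omega'$ with $\omega^\top D\omega'\ge\tau$, and set
$$\gamma=\frac{c\tau}{g},\qquad v=v_0+\frac\gamma sBE\omega'.$$
Then
$$u=\gamma\beta\omega',\qquad\eta-\gamma\omega'=c\omega+\gamma D\omega',\qquad[v]=[v_0]\le1.$$
Taking the scalar product with $\omega$ gives $|\eta-\gamma\omega'|\ge c+\gamma\tau=c/g$. Hence
$$\beta|\eta|^2-2\eta^\top u=\beta\big(|\eta-\gamma\omega'|^2-\gamma^2\big)\ge\beta\,\frac{c^2(1-\tau^2)}{g^2}=d.\tag{18}$$
Since $\rho|\eta|^2-d|v|_{x_0}^2=\beta|\eta|^2-d[v]^2$ and $[v]\le1$, the first inequality in (17) follows.

For the second, note that $|u|=\rho c\tau/(c^2+g)\le\rho/c$. Also $\beta\le\rho$ and $d\ge\rho c^2/(1+c^2)$. So (18) implies
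$$|\eta|^2+\frac2c|\eta|\ge\frac{c^2}{1+c^2}.$$
Thus $|\eta|$ is bounded below by a positive number depending only on $c$. As $|v|\ge|\eta|/\sqrt{p_2}$, the claim is proved.

*Step 3: choice of the parameter.* Let $\bar v=-\lambda_0v+Bu$. By (17),
$$2v^\top P\bar v=-(\bar q-d)|v|_{x_0}^2+2\eta^\top u\le v^\top Qv.$$
Moreover $|\bar v|/|v|\le(\bar q+\rho)/2+C_3|B|$. Lemma 2 gives a matrix $A$ with $\mathrm{He}\{PA\}\le Q$ and
$$(A-sBJ)v=-\lambda_0v.$$
Its norm is bounded by a constant that does not depend on the graph, $\alpha$ or $\kappa$. We take this constant as $k_0$. Then $\theta=(x_0,A)$ belongs to $\Omega$.

*Step 4: the nonlinear estimate.* With this $\theta$ and $x_1\equiv x_0$, Lemma 3 gives, for small $r$,
$$\dot r=\mathcal Ar+o(|r|)+O(|e|),\qquad\mathcal A=I\otimes A-L_{22}\otimes BJ.$$
The remainder terms do not depend on $\hat\theta$ or on the communication instants, except through $e$. Let $\phi$ be an eigenvector of $L_{22}$ for the eigenvalue $s$, and put $r_0=\phi\otimes v$. Then $\mathcal Ar_0=-\lambda_0r_0$.

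Choose $\lambda\in(\lambda_0,(q^*+\varepsilon)/2)$ such that $\mathcal A+\lambda I$ has no eigenvalue on the imaginary axis. Solving a Lyapunov equation on its stable and unstable subspaces gives a symmetric $H$ with
$$\mathrm{He}\{H(\mathcal A+\lambda I)\}>0.$$
Evaluating this form at $r_0$ gives $2(\lambda-\lambda_0)r_0^\top Hr_0>0$. So $V=r^\top Hr$ is positive on the nonzero multiples of $r_0$.

If $\delta_0$ and $\sigma_0$ are small enough, the strict matrix inequality absorbs the remainder terms. Then $\dot V\ge-2\lambda V$ whenever $|r|\le\delta_0$ and $|e|\le\sigma_0|r|$. It follows that
$$|H|\,|r(t)|^2\ge V(t)\ge\exp(-2\lambda t)\,\frac{r_0^\top Hr_0}{|r_0|^2}\,|r(0)|^2,$$
which implies (10). ∎

### D. Proof of Theorem 3

Choose $c\in(0,\chi)$ and $\bar q>q$ such that $c^2(\rho-\bar q)\ge\bar q$. Take $\mathcal K$ from Lemma 1, and let $k_0$ be the constant $C$ of Lemma 2. Let $\Omega$, $f$ and $\delta_1$ be given by Lemma 3.

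Given $\alpha$ and $\delta$, apply Lemma 1 with $\min(\delta,\delta_1)$ to obtain $x$ and $x'$. The vector $v=x'-x$ satisfies
$$v^\top Q(x)v=(\rho-\bar q)|B^\top P(x)v|^2-\bar q\,[v]_x^2\ge0.$$
Lemma 2 with $\bar v=0$ gives a matrix $A$ such that $Av=0$ and $\theta=(x,A)\in\Omega$. By Lemma 3, both $x$ and $x'$ are equilibria of $f(\cdot,\theta)$.

Place the leader at $x$ and all followers at $x'$, and take $\hat\theta=\theta$. The estimates (2) are constant, and no broadcast changes them. Since $\alpha(x)=\alpha(x')$ and the rows of $L$ sum to zero, every input (3) vanishes. The agents therefore remain at rest, for every graph, every gain and all communication instants. ∎
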